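# Sparsest Solutions from ℓ₁ Minimization with Orthogonality Constraints: A First-Order Dvoretzky Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Sparse uncorrelated linear discriminant analysis minimizes the ℓ₁ norm over a solution set parametrized by a $q\times q$ orthogonal matrix. We ask whether this yields a sparsest solution. Consider $q+1$ equal classes with independent standard Gaussian noise, i.i.d. Gaussian class means, and at least three times as many features as samples. We prove that $Cq\log q$ samples per class suffice: with high probability, every local minimizer is a sparsest solution and is sharp. A version holds for sparse class means. More generally, every local minimizer is sharp with high probability when the underlying unit ball is a Gaussian projection of a symmetric polytope of Dvoretzky dimension $k\ge Cq^2\log q$. For $q\ge5$, this general statement fails for some polytope with $k\ge cq^2$. The main tool is a version of Dvoretzky's theorem that controls all subgradients of a random norm.

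**Keywords** Orthogonality constraints · Sparse discriminant analysis · Sharp minima · Dvoretzky's theorem · Random polytopes.

## 1 Introduction

We study the problem

$$\min_{G,\,X}\ \|G\|_1\quad\text{s.t.}\quad H_1G=X,\quad H_2G=0,\quad X^TX=I_q, \tag{1}$$

where $G\in\mathbb R^{d\times q}$, $X\in\mathbb R^{q\times q}$, $H_1\in\mathbb R^{q\times d}$ and $H_2\in\mathbb R^{(t-q)\times d}$. Up to a change of coordinates, this is the model for sparse uncorrelated linear discriminant analysis (ULDA) of Zhu, Zhang, Chu and Liao [17, problem (25)], with $t+1$ samples, $q+1$ classes and $d$ features. The feasible matrices $G$ are the ULDA solutions, and the ℓ₁ norm stands in for the number of nonzeros. An augmented Lagrangian method is developed in [17], and limit points of its bounded sequences are shown to be KKT points.

If $X$ is fixed, as in one of the algorithms of [16], then (1) is a linear program, and a basic solution has at most $tq$ nonzeros. Freeing $X$ adds $\binom q2$ degrees of freedom, and for generic data the sparsest ULDA solution has $tq-\binom q2$ nonzeros (Lemma 1). However, the orthogonal group is curved, so a minimizer need not lie at a vertex. This raises a question: *does ℓ₁ minimization turn all $\binom q2$ degrees of freedom into zeros?*

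The closest results we know do not decide it. Representer theorems [2] give the bound $tq$. Späth and Watson [14] characterized ℓ₁ minimizers over a sphere, which is the case of one column. Frerix and Bruna [7] observed that minimizing along a plane rotation creates a zero. For algorithms, sharpness gives local linear convergence of Riemannian subgradient methods [11]. Recent work studies the geometry of a given support [4] and gives sufficient conditions for sharpness at a given sparse solution [5]. It does not determine how many zeros a minimizer has.

Our contributions are as follows.

1. We reduce (1) to minimizing the sum of a polyhedral norm over orthonormal bases. If all subgradients of this norm are within $\varepsilon<\sqrt{2/q}$ of the Euclidean ones, every local minimizer is a sharp vertex. This threshold is optimal for $q\ge4$.
2. We prove that a Gaussian projection of a symmetric convex body has such subgradients once its Dvoretzky dimension satisfies $k\ge Cq\varepsilon^{-2}\log(C/\varepsilon)$. The logarithm is necessary.
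3. Consequently, for Gaussian projections of symmetric polytopes, $k\ge Cq^2\log q$ makes every local minimizer a sharp vertex with high probability. The exponent 2 cannot be lowered.
4. For Gaussian data with equal class sizes, we answer the question affirmatively under an explicit condition on the numbers of samples and informative features.

The classical theorem of Dvoretzky and Milman, in the form due to Gordon [12, 8], controls the values of the norm to accuracy $\sqrt{q/k}$. By convexity, it controls subgradients only to accuracy $(q/k)^{1/4}$, which would require $k\gtrsim q^3$ in item 3. Uniform subgradient estimates are known for ℓ₁-type sums of independent terms [13, 1]. The norm behind (1) is the value of a linear program and has no such form.

### 1.1 Notations

We write $|x|$ for the Euclidean norm, $\|G\|_0$ for the number of nonzero entries, and $x_i$ for the $i$-th column of $X$. The orthogonal group is $O(q)$, and $B_1^d$ is the unit ball of $\ell_1^d$. The letters $\gamma$ and $\Gamma$ denote a standard Gaussian vector and matrix. The letters $c,C$ denote positive absolute constants that may change between occurrences.

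### 1.2 Organization

Section 2 contains the reduction to polyhedral norms. Section 3 gives the deterministic criterion, and Section 4 treats random norms. Section 5 presents two applications, and Section 6 lists what remains open. Proofs are collected in the appendices.

## 2 Assumptions and Preliminaries

### 2.1 Basic Assumptions

**Assumption 1** *We have $q\ge2$, and $H=\binom{H_1}{H_2}\in\mathbb R^{t\times d}$ has rank $t$.*

To obtain (1) from data, take $t+1$ affinely independent samples. Choose an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{t+1}$ whose first $q$ vectors span the centered class indicators, and let $H$ be the data matrix in this basis. Up to a common factor, the total and between-class scatter matrices are $H^TH$ and $H_1^TH_1$. ULDA therefore maximizes $\|H_1G\|_F^2$ subject to $(HG)^THG=I_q$. Its solutions are exactly the feasible matrices $G$ of (1).

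### 2.2 Preliminaries on Polyhedral Norms

Eliminating $G$ from (1) leads to

$$\min_{X\in O(q)}\ F(X):=\sum_{i=1}^qN(x_i), \tag{2}$$

where $N(x)=\min\{\|g\|_1: H_1g=x,\ H_2g=0\}$. This is a polyhedral norm with unit ball $H_1(B_1^d\cap\ker H_2)$. Below, we consider (2) for arbitrary polyhedral norms.

**Definition 1** For $X\in O(q)$, let $\mathcal L(X)$ be the space of skew-symmetric matrices $\Omega$ such that
$$\langle y-y',X\Omega e_i\rangle=0\quad\text{for all } i \text{ and all } y,y'\in\partial N(x_i).$$
The *defect* of $X$ is $\operatorname{def}(X)=\dim\mathcal L(X)$, and $X$ is a *vertex* if its defect is zero. A local minimizer $X$ is *sharp* if, for some $a>0$, we have $F(X')\ge F(X)+a\|X'-X\|_F$ for all $X'\in O(q)$ near $X$.

**Lemma 1** *If $(X,G)$ is a local minimizer of (1), then $X$ is a local minimizer of (2). Moreover, for almost every $H$:*

*(i) the least value of $\|G\|_0$ on the feasible set of (1) is $tq-\binom q2$;*

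*(ii) every local minimizer of (1) satisfies $\|G\|_0\le tq-\binom q2+\operatorname{def}(X)$.*

*Proof* See Appendix A.

### 2.3 Preliminaries on Gaussian Matrices

For a compact convex set $K=-K\ne\{0\}$ in $\mathbb R^n$, define
$$m(K)=\mathbb E\max_{z\in K}\langle\gamma,z\rangle,\qquad b(K)=\max_{z\in K}|z|,\qquad k(K)=\frac{m(K)^2}{b(K)^2}.$$
The last quantity is the *Dvoretzky dimension* of $K$. We use the following standard facts [15, 6].

- **(P1)** If $f$ is $b$-Lipschitz and $u\ge0$, then $\mathbb P(f(\gamma)-\mathbb Ef(\gamma)\ge u)\le e^{-u^2/(2b^2)}$.
- **(P2)** For $\delta\le1$, the unit sphere of $\mathbb R^q$ has a $\delta$-net with at most $(3/\delta)^q$ points.
- **(P3)** (Khintchine–Kahane) If $h$ has i.i.d. standard Gaussian or Rademacher entries, then $\mathbb E|Mh|\ge c(\mathbb E|Mh|^2)^{1/2}$ for every matrix $M$.
- **(P4)** (Kashin, Garnaev–Gluskin) If $\Gamma$ is $p\times d$ with $p<d$, then $b(B_1^d\cap\ker\Gamma)^2\le C\log(ed/p)/p$ with probability at least $1-2e^{-cp}$.

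## 3 Round Norms and Their Local Minimizers

**Definition 2** A norm $N$ is *$\varepsilon$-round* if, after multiplication by a positive constant, $|y-x|\le\varepsilon$ for every unit vector $x$ and every $y\in\partial N(x)$.

**Theorem 1** *Let $N$ be an $\varepsilon$-round polyhedral norm on $\mathbb R^q$, and let $X$ be a local minimizer of (2).*

*(i) If $\varepsilon^2<2/q$, then $X$ is a sharp vertex.*

*(ii) For every $\varepsilon$, we have $\operatorname{def}(X)\le3\varepsilon^2\binom q2$.*

*Proof* See Appendix B.

The next result shows that the threshold in (i) and the order of the bound in (ii) are optimal, even for global minimizers.

**Proposition 1** *(i) Let $q\ge4$ and $\varepsilon^2>2/q$. There is an $\varepsilon$-round polyhedral norm for which every global minimizer of (2) has defect 1.*

*(ii) Let $q=r\ell$ with integers $r\ge2$ and $\ell\ge5$, and let $\varepsilon^2=5/\ell$. There is an $\varepsilon$-round polyhedral norm for which every global minimizer has defect at least $\varepsilon^2q^2/20$.*

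*Proof* See Appendix C.

## 4 The First-Order Dvoretzky Theorem

### 4.1 Uniform Control of Subgradients

The classical theorem says that $\Gamma K$ is close to a ball. The next theorem says that its supporting points are close to those of the ball, in every direction.

**Theorem 2** *Let $K=-K\subset\mathbb R^n$ be compact and convex, with $m=m(K)>0$ and $k=k(K)$. Let $\Gamma$ be $q\times n$. Suppose that $0<\varepsilon\le1/2$ and*
$$k\ge1024\,q\,\varepsilon^{-2}\log(180/\varepsilon).$$
*Then, with probability at least $1-3e^{-\varepsilon^2k/1024}$,*
$$|x-my|\le\varepsilon m\quad\text{for all unit }y\text{ and all }x\in\arg\max_{x'\in\Gamma K}\langle y,x'\rangle. \tag{3}$$
*On this event, the support function of $\Gamma K$ is $\varepsilon$-round and the gauge of $\Gamma K$ is $4\varepsilon$-round.*

*Proof* See Appendix D.

*Remark 1* Unlike in the classical theorem, the logarithm cannot be removed. Fix $q\ge3$, take $K=B_1^n$, and let $n\to\infty$, so that $k\sim2\log n$. By the $\chi^2$ tail asymptotics, the longest column $a$ of $\Gamma$ satisfies $|a|^2=2\log n+(q-2+o(1))\log\log n$ in probability.

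Choose a unit vector $y$, depending only on $a$, with $\langle a,y\rangle=\sqrt{2\log n}$. Given $a$, the other columns are i.i.d. Gaussian vectors conditioned to be shorter. By a union bound, with probability tending to one, none of them or their negatives reaches this level in direction $y$. Then $a$ is the maximizer in (3), and its component orthogonal to $y$ forces $\varepsilon^2\ge(q-2+o(1))(\log k)/k$.

### 4.2 Local Minimizers for Random Polytopes

**Theorem 3** *Let $K=-K$ be a polytope with $k=k(K)$, and let $N$ be the gauge or the support function of $\Gamma K\subset\mathbb R^q$.*

*(i) If $k\ge Cq^2\log q$, then with probability at least $1-3e^{-ck/q}$, every local minimizer of (2) is a sharp vertex.*

*(ii) If $k\ge Cq$, then with probability at least $1-3e^{-q}$, every local minimizer satisfies*
$$\operatorname{def}(X)\le C\,\frac qk\log\frac kq\cdot\binom q2 .$$

*Proof* Apply Theorem 2 and then Theorem 1. For (i), take $\varepsilon=1/(4\sqrt q)$ in Theorem 2. For (ii), take $\varepsilon^2=1024(q/k)\log(k/q)$. When $k/q$ is large enough, this choice satisfies $\varepsilon\le1/2$ and $\log(180/\varepsilon)\le\log(k/q)$. ∎

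The hypothesis of part (i) is optimal up to the factor $\log q$.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. For every $q\ge5$, there is a polytope $K=-K$ with $k(K)\ge cq^2$ such that, with probability at least $0.9$, problem (2) for the gauge of $\Gamma K$ has a circle of local minimizers. None of them is sharp, and none is a vertex.*

*Proof* See Appendix E.

## 5 Applications

### 5.1 Sparse Uncorrelated Linear Discriminant Analysis

Suppose that the rows of $H_1$ are i.i.d. centered Gaussian vectors with covariance $\Sigma$, independent of $H_2$. Conditionally on $H_2$, the unit ball of $N$ is $\Gamma K$ with $K=\Sigma^{1/2}(B_1^d\cap\ker H_2)$. Theorem 3 thus applies to arbitrary within-class data and arbitrary $\Sigma$. We estimate $k(K)$ in a random-effects model.

**Assumption 2** *There are $q+1$ classes with $n_0\ge2$ samples each, so that $t+1=n_0(q+1)$, and $d\ge3t$. Each sample is its class mean plus independent standard Gaussian noise. On a fixed set of $s\ge1$ informative features, the entries of the class means are i.i.d. centered Gaussian with variance $\tau^2\ge0$. All other entries of the means are zero.*

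Put
$$p=t-q=(n_0-1)(q+1),\qquad k_0=\min\{s,p\}\,\frac{\log(e+s/p)}{\log(ed/p)}.$$

**Theorem 5** *Under Assumption 2, the following statements hold for every $\tau$.*

*(i) If $k_0\ge Cq^2\log q$, then with probability at least $1-Ce^{-ck_0/q}$, every local minimizer $(X,G)$ of (1) satisfies*
$$\|G\|_0=tq-\binom q2 .$$
*Thus $G$ is a sparsest ULDA solution. Moreover, $X$ is a sharp minimizer of (2).*

*(ii) If $k_0\ge Cq$, then with probability at least $1-Ce^{-q}$, every local minimizer satisfies*
$$\|G\|_0\le tq-\Big(1-C\frac q{k_0}\log\frac{k_0}q\Big)\binom q2 .$$

*Proof* See Appendix F.

*Remark 2* If $s=d$, then $k_0\asymp p$. Hence $n_0\ge Cq\log q$ samples per class give an exactly sparsest solution, however large $d$ is. Once $n_0\ge C$, every local minimizer gains a fraction $1-O(\log n_0/n_0)$ of the $\binom q2$ available zeros, however many classes there are.

### 5.2 Sparse Rotation of a Gaussian Matrix

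**Corollary 1** *Let $\Phi$ be a $t\times q$ standard Gaussian matrix with $t\ge Cq^2\log q$. With probability at least $1-3e^{-ct/q}$, every local minimizer of $\|\Phi X\|_1$ on $O(q)$ is sharp, and $\Phi X$ has exactly $\binom q2$ zeros.*

*Proof* The norm $\|\Phi x\|_1$ is the support function of $\Phi^T[-1,1]^t$, and $k([-1,1]^t)=2t/\pi$. By Theorem 3, every local minimizer is a sharp vertex. Each zero of $\Phi X$ contributes at most one equation to the definition of $\mathcal L(X)$, so there are at least $\binom q2$ zeros. The matrices $GX^T$, with $G$ having more than $\binom q2$ zeros and $X\in O(q)$, form a set of dimension less than $tq$. Almost surely $\Phi$ avoids this set. ∎

## 6 Conclusions

Under the hypotheses of Theorem 5(i), ℓ₁ minimization over the orthogonal factor reaches a sparsest ULDA solution at every local minimizer, with high probability. For general Gaussian projections of polytopes, the Dvoretzky dimension needed to guarantee sharp vertices lies between $cq^2$ and $Cq^2\log q$.

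Several points remain open. Theorem 4 uses a specially chosen polytope, so it does not show that order $q$ samples per class are necessary under Assumption 2. Global minimizers may need fewer samples than local ones. Our constants are not optimized, and we make no claim about KKT points that are not local minimizers.

## Appendix A Proof of Lemma 1

Let $V=\binom{I_q}{0}$, so that the linear constraints read $HG=VX$. For fixed $X$ the problem is convex, so each $g_i$ attains $N(x_i)$. The nonempty polyhedron $\{g:Hg=Vx',\ \|g\|_1\le N(x')\}$ has a fixed coefficient matrix and a right-hand side continuous in $x'$. By Hoffman's error bound [9], it contains a point tending to $g_i$ as $x'\to x_i$. Hence $X$ is a local minimizer of $F$.

(i) Every feasible $G$ has rank $q$. Fix a support pattern of size $\sigma$. The triples $(H,G,X)$, with $G$ of rank $q$ supported on this pattern, $X\in O(q)$ and $HG=VX$, form a manifold of dimension $td-tq+\sigma+\binom q2$. If $\sigma<tq-\binom q2$, its projection to the space of matrices $H$ is a null set.

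Conversely, choose $t$ independent columns of $H$, indexed by $J$. Set $G_J=H_J^{-1}VX$ and all other rows of $G$ to zero. Choosing $X$ to make the top $q\times q$ block of $G_J$ triangular creates $\binom q2$ further zeros.

(ii) Let $J$ be the support of $g_i$. By linear programming duality, each element of $\partial N(x_i)$ equals $V^Tz$ for some $z$ with $H_J^Tz=\operatorname{sign}((g_i)_J)$. For almost every $H$, any $t$ columns are independent, and no such system with $t+1$ equations is solvable. Thus $\dim\partial N(x_i)\le t-\|g_i\|_0$, and
$$\operatorname{def}(X)\ge\binom q2-\sum_i\dim\partial N(x_i)\ge\binom q2-tq+\|G\|_0 .\qquad∎$$

## Appendix B Proof of Theorem 1

We use the classical second-order test for convex composite functions [10]. Scale $N$ as in Definition 2. Near $x_i$, we have $N(x)=\max_{y\in\partial N(x_i)}\langle y,x\rangle$. Every such $y$ satisfies $\langle y,x_i\rangle=N(x_i)$ and $|y-x_i|\le\varepsilon$. For skew-symmetric $\Omega$ and $\tau\downarrow0$, it follows that
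$$F(Xe^{\tau\Omega})\le F(X)+\tau F'(X;X\Omega)+\frac{\tau^2}2\Big(\operatorname{tr}\Omega^2+\varepsilon\sum_i|\Omega^2e_i|\Big)+O(\tau^3).$$
Since $\operatorname{tr}\Omega^2=-\|\Omega\|_F^2$, local minimality and the Cauchy–Schwarz inequality give
$$F'(X;X\Omega)\le0\quad\Longrightarrow\quad\|\Omega\|_F^4\le q\varepsilon^2\operatorname{tr}\Omega^4. \tag{4}$$
The directional derivative is linear on $\mathcal L(X)$, so the premise holds for $\Omega$ or $-\Omega$ there. The conclusion of (4) therefore holds for every $\Omega\in\mathcal L(X)$.

(i) The nonzero singular values of $\Omega$ come in equal pairs, so $\operatorname{tr}\Omega^4\le\frac12\|\Omega\|_F^4$. If $q\varepsilon^2<2$, then (4) shows that $\mathcal L(X)=\{0\}$ and that $F'(X;X\Omega)>0$ for all $\Omega\ne0$. By compactness, $F'(X;X\Omega)\ge a\|\Omega\|_F$ for some $a>0$. Convexity gives $F(X')\ge F(X)+F'(X;X'-X)$, and $X'-X$ is tangent up to $O(\|X'-X\|_F^2)$. Hence $X$ is sharp.

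(ii) Let $\Omega_1,\dots,\Omega_D$ be a Frobenius-orthonormal basis of $\mathcal L(X)$, and put $W=-\sum_a\Omega_a^2\succeq0$. Then $\operatorname{tr}W=D$. Completing to an orthonormal basis of all skew-symmetric matrices shows that $W\preceq\frac{q-1}2I$.

Take $\Omega=\sum_a\gamma_a\Omega_a$. Wick's formula, used as in the proof of the noncommutative Khintchine inequality, gives
$$\mathbb E\operatorname{tr}\Omega^4=\sum_{a,b}\big(2\operatorname{tr}(\Omega_a^2\Omega_b^2)+\operatorname{tr}((\Omega_a\Omega_b)^2)\big)\le3\operatorname{tr}W^2\le\tfrac32(q-1)D.$$
Here we used $\operatorname{tr}((\Omega_a\Omega_b)^2)\le\|\Omega_a\Omega_b\|_F^2=\operatorname{tr}(\Omega_a^2\Omega_b^2)$. Since $\mathbb E\|\Omega\|_F^4\ge D^2$, taking expectations in (4) proves the bound. ∎

## Appendix C Proof of Proposition 1

**A general construction.** Let $S$ be symmetric, with columns $y_i$ and constant diagonal $\alpha>0$. Assume that $|S_{ij}|<\alpha$ for $i\ne j$, and that $|y_i-e_i|<\varepsilon$. For subspaces $L_i\subset\mathbb R^q$, put
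$$\mathcal V=\{\Omega\text{ skew-symmetric}:\Omega e_i\in L_i\text{ for all }i\}.$$
Assume that $Q(\Omega):=\operatorname{tr}(\Omega S\Omega^T)<0$ on $\mathcal V\setminus\{0\}$. We construct an $\varepsilon$-round norm whose global minimizers all have defect $\dim\mathcal V$.

Choose matrices $C_i$ with kernel $(L_i\cap e_i^\perp)+\mathbb Re_i$. For small $\eta>0$, let $N_0$ be the gauge of a symmetric polytope containing the ball of radius $(1+\eta)^{-1}$, whose vertices are the $\pm e_i$ and points of the open unit ball. Then $N_0(x)\ge|x|$, with equality only on the coordinate axes. For $0<\eta'\le\eta$, define
$$N(x)=\max\Big\{(1-\eta')\alpha N_0(x),\ \max_i\big(|\langle y_i,x\rangle|+\eta\|C_ix\|_1\big)\Big\}.$$

A subgradient $y$ at a unit vector $x$ satisfies $|y|\le\max_i|y_i|+O(\eta)$ and $\langle y,x\rangle\ge(1-\eta)\alpha$. Thus
$$|y-x|^2\le\max_i|y_i|^2-2\alpha+1+O(\eta)=\max_i|y_i-e_i|^2+O(\eta).$$
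Fix $\eta$ small enough that $N$ is $\varepsilon$-round and that $N(x)=\langle y_i,x\rangle+\eta\|C_ix\|_1$ near each $e_i$. Then $F(I)=q\alpha$ and $\mathcal L(I)=\mathcal V$.

For all $X\in O(q)$,
$$F(X)-q\alpha\ge-\tfrac12Q(X-I)+\eta\sum_i\|C_i(x_i-e_i)\|_1. \tag{5}$$
The right side is positive on a punctured neighborhood of $I$. Otherwise, take $X_n\to I$ where it is nonpositive, with $(X_n-I)/\|X_n-I\|_F\to\Omega$. Dividing by $\|X_n-I\|_F$ shows that $\Omega\in\mathcal V$. Dividing by its square then gives $Q(\Omega)\ge0$, a contradiction.

This neighborhood does not depend on $\eta'$. Outside its images under signed column permutations, $\sum_iN_0(x_i)$ exceeds $q$ by a fixed amount. For small $\eta'$, the global minimizers are therefore exactly the signed permutation matrices.

**Part (i).** Let $P$ be the rank-two orthogonal projector with $P_{ij}=\frac2q\cos\frac{\pi(i-j)}q$. Take $S=I-(1+\zeta)P$ and $L_i=\operatorname{range}P$. Then $\dim\mathcal V=1$, and $Q(\Omega)=-\zeta\|\Omega\|_F^2$ on $\mathcal V$. Also $|y_i-e_i|^2=2(1+\zeta)^2/q$. For small $\zeta>0$ all hypotheses hold, because $\frac2q(1+\cos\frac\pi q)<1$ when $q\ge4$.

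**Part (ii).** Split the indices into $r$ blocks of size $\ell$, and let $P$ project onto the blockwise constant vectors. Take $S=I-2.2P$. Then $|y_i-e_i|^2=4.84/\ell$ and $2.2/\ell<1-2.2/\ell$.

For $i$ in block $b$, let $L_i$ consist of the vectors that vanish on block $b$ and are constant on each earlier block. The elements of $\mathcal V$ have zero diagonal blocks and upper blocks $\mathbf 1w_{ab}^T$ with arbitrary $w_{ab}$. Hence $\dim\mathcal V=\ell\binom r2\ge\varepsilon^2q^2/20$. Right multiplication by $P$ fixes the lower blocks, so $\|\Omega P\|_F^2\ge\frac12\|\Omega\|_F^2$ and $Q(\Omega)\le-0.1\|\Omega\|_F^2$. ∎

## Appendix D Proof of Theorem 2

We follow Milman's net argument [12], but apply it to subgradients. Normalize $m=1$, so that $b(K)=k^{-1/2}$. Let $\psi$ be the support function of $\Gamma K$, and put $\eta=\varepsilon/8$.

**One direction.** Fix a unit vector $y$. Choose a maximizer $z\in K$ of $\langle\Gamma^Ty,\cdot\rangle$ as a measurable function of $\Gamma^Ty$. Then
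$$x(y):=\Gamma z=\psi(y)y+(I-yy^T)\Gamma z.$$
The matrix $(I-yy^T)\Gamma$ is independent of $\Gamma^Ty$. Conditionally on $\Gamma^Ty$, the last term is therefore $|z|$ times a standard Gaussian vector in $y^\perp$. Since $\eta\sqrt k\ge2\sqrt q$, two applications of (P1) give
$$\mathbb P(|x(y)-y|>2\eta)\le2e^{-\eta^2k/2}+e^{-\eta^2k/8}\le3e^{-\varepsilon^2k/512}.$$

Put $\sigma=\varepsilon/10$ and $\delta=\sigma/6$. By (P2) and the hypothesis on $k$, with the stated probability, $|x(y')-y'|\le2\eta$ at every point $y'$ of a $\delta$-net.

**All directions.** Let $y$ be any unit vector, let $x\in\partial\psi(y)$, and suppose that $e=x-y\ne0$. Put $v=e/|e|$ and $\lambda=|y+\sigma v|$. Choose a net point $y'$ within $\delta$ of $(y+\sigma v)/\lambda$. Then
$$\lambda y'-y=\sigma v+u,\qquad|u|\le2\delta,\qquad|y'-y|\le2\sigma+\delta.$$
The vector $e'=x(y')-y$ therefore satisfies $|e'|\le2\eta+2\sigma+\delta$. Since $x(y')\in\partial\psi(\lambda y')$, monotonicity of the subdifferential gives
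$$\langle e'-e,\ \sigma v+u\rangle\ge0.$$
Thus $|e|(\sigma-2\delta)\le|e'|(\sigma+2\delta)$, and $|e|\le2|e'|\le4\eta+5\sigma=\varepsilon$. This proves (3).

**The gauge.** By (3), we have $|\psi-1|\le\varepsilon$ on the unit sphere. Hence the gauge $N$ of $\Gamma K$ is a norm. Let $|x|=1$, $y\in\partial N(x)$ and $\hat y=y/|y|$. Then $\psi(y)=1$ and $x/N(x)\in\partial\psi(\hat y)$. Now (3) gives $|x/N(x)-\hat y|\le\varepsilon$, so $|x-\hat y|\le2\varepsilon$. Also $|y-\hat y|=|1/\psi(\hat y)-1|\le2\varepsilon$. Therefore $|y-x|\le4\varepsilon$. ∎

## Appendix E Proof of Theorem 4

Fix $q\ge5$, and put $r=q-2$ and $\mu=\sqrt{r/q}$. We let $n\to\infty$ and define $R\sim\sqrt{2\log n}$ by $n(2\pi)^{-r/2}e^{-R^2/2}=R$. Choose an absolute constant $c_0>0$ such that, for every $q\ge5$, a $q\times2$ standard Gaussian matrix has least singular value at least $c_0\sqrt q$ with probability at least $0.99$. Set
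$$K=B_1^n\times[-\rho,\rho]^2,\qquad\rho=\frac{3R}{c_0q}.$$
Then $m(K)\ge(1-o(1))R$ and $b(K)^2=1+2\rho^2$. Hence $k(K)\ge cq^2$ for large $n$.

Write $\Gamma=[a_1,\dots,a_n,u_1,u_2]$. Condition on $u_1,u_2$, and assume the singular value bound. Let $\Pi=\operatorname{span}\{u_1,u_2\}$, and let $P$ project onto $\Pi^\perp$. Define
$$\mathcal A=\operatorname{conv}\{\pm a_j\},\qquad\bar N(x)=\text{the gauge of }P\mathcal A\text{ at }Px,\qquad\bar F(X)=\sum_i\bar N(x_i).$$
The gauge $N$ of $\Gamma K$ satisfies $N\ge\bar N$. We find a local minimizer of $\bar F$ near which $F=\bar F$. Rotating the plane $\Pi$ then produces the circle.

**Step 1: Reference bases.** The rank-two projector in Appendix C has constant diagonal $2/q$. Hence there is $X^0\in O(q)$ with $|Px_i^0|=\mu$ for all $i$. Put $\theta_i=Px_i^0/\mu$. Since $\sum_i\theta_i\theta_i^T=P/\mu^2$,
$$\sum_{j\ne i}\langle\theta_i,\theta_j\rangle^2=\frac2{q-2}<1.$$
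The lines $\mathbb R\theta_i$ are thus distinct. The matrices $\theta_i\theta_i^T$ have a strictly diagonally dominant Gram matrix, so they are linearly independent.

For $X\in O(q)$, write $Px_i=(\mu+\tau_i)\theta_i+w_i$ with $w_i\perp\theta_i$, and let $\Delta=\|P(X-X^0)\|_F$. Expanding $\sum_i(Px_i)(Px_i)^T=P$ gives
$$2\mu\sum_i\tau_i\theta_i\theta_i^T=O\Big(\sum_i|w_i|+\Delta^2\Big).$$
By linear independence, there is $c_1\in(0,1]$, depending only on $q$, for which the first relation below holds when $\Delta$ is small:
$$\sum_i|w_i|\ge c_1\Delta,\qquad\sum_i\langle x_i,\theta_i\rangle=q\mu-\frac{\Delta^2}{2\mu}. \tag{6}$$
The second follows from $\Delta^2=2r-2\langle PX,PX^0\rangle$.

For any $M$, generic rotations of $\Pi^\perp$ give $M$ such bases, with the same $c_1$ and with $Mq$ distinct lines.

**Step 2: A local event.** Fix $\delta=c_1^2/(20q\sqrt r)$. For a unit vector $\theta\in\Pi^\perp$, write points of $\Pi^\perp$ as $(R+h/R)\theta+w$ with $w\perp\theta$. This scaling of Gaussian polytopes follows Calka and Yukich [3]. In these coordinates, the points $\pm Pa_j$ have intensity
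$$2\exp\big(-h-h^2/(2R^2)-|w|^2/2\big)\,dh\,dw.$$
Let $f_1,\dots,f_{r-1}$ be an orthonormal basis of $\Pi^\perp\cap\theta^\perp$. Let $\mathcal E_\theta$ be the event that:

- (a) no point has $h+|w|>\delta$;
- (b) some point has $|h|+|w|\le\delta$;
- (c) each of the $2(r-1)$ sets $\{-4\le h\le-3,\ |w\mp2f_l|\le r^{-1/2}\}$ contains a point.

These regions are disjoint, and their mean counts have finite positive limits. For (a), finiteness follows from $\int e^{|w|-|w|^2/2}dw<\infty$.

Restricting region (a) to $|w|\le\sqrt R$ and $h\le R$ changes its mean count by $o(1)$. After this restriction, all the regions lie within $o(R)$ of $R\theta$. For finitely many distinct lines, they and their negatives are therefore disjoint for large $n$. The multinomial counts converge to independent Poisson variables.

Thus the events $\mathcal E_\theta$ are asymptotically independent, with a common limiting probability $\pi_0>0$. Choose $M$ with $(1-\pi_0^q)^M<0.01$. With probability at least $0.99-o(1)$, one of the $M$ bases, again denoted $X^0$, satisfies $\mathcal E_{\theta_i}$ for every $i$.

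**Step 3: A local minimizer of $\bar F$.** By (a), the polytope $P\mathcal A$ lies in the convex set $\{h+|w|\le\delta\}$ associated with each $\theta_i$. Hence
$$\bar N(x_i)\ge\frac{\langle x_i,\theta_i\rangle+|w_i|/R}{R+\delta/R}.$$

The $w$-components of the points in (c) have a convex hull containing the ball of radius $r^{-1/2}$, because its support function is at least $2(r-1)^{-1/2}-r^{-1/2}$. We can therefore cancel the $w$-component of the point in (b) by mixing in these points with total weight at most $\sqrt r\,\delta$. The resulting point of $P\mathcal A$ has $w=0$ and $h\ge-5\sqrt r\,\delta$. Consequently,
$$\bar F(X^0)\le\frac{q\mu}{R-5\sqrt r\,\delta/R}.$$

On the other hand, (6) shows that whenever $\Delta=c_1\mu/R$,
$$\bar F(X)\ge\frac{q\mu+c_1^2\mu/(2R^2)}{R+\delta/R}.$$
This exceeds $\bar F(X^0)$ for large $n$, since $6q\sqrt r\,\delta<c_1^2/2$. The minimum of $\bar F$ on the compact set $\{\Delta\le c_1\mu/R\}$ is therefore attained at some $\hat X$ with $\Delta<c_1\mu/R$. This $\hat X$ is a local minimizer of $\bar F$ on $O(q)$.

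**Step 4: Comparison of the norms.** Apply Theorem 2 to $B_1^n$. With probability tending to one, $\mathcal A$ lies between centered balls of radii $(1-o(1))R$ and $(1+o(1))R$. Consider the open cone
$$\mathcal C=\{x:|x-Px|<\sqrt{3/r}\,|Px|\}.$$
It contains the columns of $\hat X$, for which $|x-Px|/|Px|$ tends to $\sqrt{2/r}$.

For $x\in\mathcal C$, choose $z\in\mathcal A$ with $Pz=Px/\bar N(x)$. Then $|Pz|=(1+o(1))R$, and so $|z-Pz|=o(R)$, uniformly in $x$. The vector $x/\bar N(x)-z$ lies in $\Pi$, and its norm is at most
$$(\sqrt{3/r}+o(1))R\le3R/\sqrt q=\rho c_0\sqrt q.$$
It therefore belongs to $[-\rho,\rho]u_1+[-\rho,\rho]u_2$. Hence $x/\bar N(x)\in\Gamma K$, and $N=\bar N$ on $\mathcal C$.

Both $\mathcal C$ and $\bar N$ are invariant under rotations $O$ of the plane $\Pi$. All the matrices $O\hat X$ are thus local minimizers of $F$ with the same value, and none is sharp. Every subgradient of $N$ on $\mathcal C$ is orthogonal to $\Pi$. The tangent to this circle therefore gives a nonzero element of $\mathcal L(O\hat X)$. The total failure probability is at most $0.02+o(1)$. ∎

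## Appendix F Proof of Theorem 5

Under Assumption 2, $H_2$ is a $p\times d$ standard Gaussian matrix. Independently, $H_1$ is a positive multiple of $\Gamma D$, where $D$ is diagonal with entries in $(0,1]$ that equal 1 on the informative features. The unit ball of $N$ is a multiple of $\Gamma K$, with $K=D(B_1^d\cap\ker H_2)$. By (P4), with probability at least $1-2e^{-cp}$,
$$b(K)^2\le C\log(ed/p)/p. \tag{7}$$

For an index set $J$, let $P_J$ project onto the vectors of $\ker H_2$ supported on $J$. Such vectors satisfy $\|g\|_1\le\sqrt{|J|}\,|g|$. Therefore, even if $J$ depends on $\gamma$,
$$\max_{z\in K}\langle\gamma,z\rangle\ge|P_JD\gamma|/\sqrt{|J|}. \tag{8}$$

**Case $s<4p$.** Fix $J$ of size $3p$ containing at least $\min\{s,p\}$ informative indices. For $j\in J$, the entry $(P_J)_{jj}$ has the Beta$(p,p/2)$ law, with mean $2/3$. All these entries exceed $1/2$ with probability at least $1-Cpe^{-cp}$. On this event, $\mathbb E_\gamma|P_JD\gamma|^2\ge\frac12\min\{s,p\}$. By (8) and (P3), we get $m(K)^2\ge c\min\{s,p\}/p$.

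**Case $s\ge4p$.** Let $J$ index the $2p$ largest values $|\gamma_j|$ among the informative features, and let $\gamma^*$ be the smallest of them. The signs of $\gamma$ are independent of its magnitudes, and $\operatorname{tr}P_J\ge p$. Averaging over the signs and using (P3) gives
$$\mathbb E_{\rm signs}|P_J\gamma|\ge c\Big(\sum_j(P_J)_{jj}\gamma_j^2\Big)^{1/2}\ge c\sqrt p\,\gamma^*.$$
Choose $u$ with $\mathbb P(|\gamma_1|>u)=3p/s$. Then $u^2\ge c\log(e+s/p)$. A binomial variable with mean $3p$ has median $3p$, so $\mathbb P(\gamma^*\ge u)\ge1/2$. By (8), we get $m(K)^2\ge c\log(e+s/p)$.

In both cases, (7) yields $k(K)\ge ck_0$ with probability at least $1-Ce^{-cp}$. Now apply Theorem 3 conditionally on $H_2$, noting that $k_0\le p$ and that $(\log x)/x$ decreases for $x\ge e$. The matrix $H$ has a density, so Lemma 1 converts the defect bounds into the stated support sizes. ∎
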